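# Frailty copula identification and model selection via the simplex part in dimensions two and three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Zhou and Shen (2010) estimate an Archimedean generator by making the simplex part of the transformed data uniform. Their justification is confined to one-parameter families with a monotonicity property. We ask whether uniformity identifies the generator among all generators. For every frailty copula, uniformity for three coordinates does so. This follows from a theorem of de Finetti type: three conditionally i.i.d. positive variables with a uniform simplex part are conditionally exponential. For two coordinates the answer depends on the frailty. Identification holds if the frailty is non-lattice and has no exponential moment, as for Gumbel copulas. It fails for weakly dependent Frank and Ali–Mikhail–Haq copulas, and for some bounded non-lattice frailties. In the identified cases the simplex part alone gives strongly consistent rank-based estimation over any class containing the true generator, and consistent selection among separated families.

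*Keywords:* Archimedean copula; Frailty; $l_1$-norm symmetric distribution; Identifiability; Exchangeability

## 1. Introduction

A $d$-dimensional copula is Archimedean if it has the form

$$C_\psi(u_1,\dots,u_d)=\psi\big(\psi^{-1}(u_1)+\cdots+\psi^{-1}(u_d)\big).$$

In insurance, finance and survival analysis, the generator $\psi$ is usually the Laplace transform of a positive variable, called the frailty (Marshall and Olkin, 1988; Oakes, 1989). These are exactly the generators that give a copula in every dimension (Kimberling, 1974).

Nelsen (2005) asked how an Archimedean family should be chosen from data. One answer uses the Kendall distribution. It determines the generator up to scale, by Genest and Rivest (1993) for $d=2$, Genest et al. (2011) for $d=3$, and Dietrich (2026) for $d\ge4$.

A second answer starts from McNeil and Nešlehová (2009). If $\mathbf U\sim C_\psi$, the vector $(\psi^{-1}(U_i))_{i\le d}$ is the product of a radial part and an independent uniform simplex part. The Kendall distribution describes the radial part. Qu et al. (2010) proposed to use the simplex part instead, and to choose the generator that makes it closest to uniform on pairs of coordinates. The attraction is that the target distribution is known and is the same for every model.

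Their identification theorem compares members of a single one-parameter family, and assumes that $\varphi_\theta(c\,\varphi_\theta^{-1}(u))$ is monotone in $\theta$. Such an ordering is generally unavailable across families or with several parameters, and they return to the radial part for model selection. This leaves a basic question about the method: *can a wrong generator make the simplex part exactly uniform?*

In this paper we study the question in dimensions two and three. The competing generator is arbitrary throughout.

1. **Three coordinates identify every frailty copula.** More generally, if a conditionally i.i.d. copula has a uniform trivariate simplex part under a generator $\varphi$, then it equals $C_\varphi$ and $\varphi$ is a Laplace transform (Theorem 3 and Corollary 1). The correct radial law and the independence of the two parts follow automatically.
2. **Two coordinates suffice if the frailty is non-lattice and has no exponential moment** (Theorem 1). Here the Schwarz–Pick lemma turns an ordering of the kind assumed by Qu et al. into a consequence of uniformity.
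3. **Two coordinates do not suffice in general** (Theorem 2). In every dimension, a continuum of wrong generators makes all pairs exactly uniform under a Frank copula with $0<\theta<\log2$, or an Ali–Mikhail–Haq (AMH) copula with $0\le\theta<1-2^{-1/2}$.

The closest earlier results known to us concern independent variables. Kotlarski (1967) showed that the joint law of the ratios of three independent variables characterizes the gamma distribution, whereas a single ratio does not (Mauldon, 1956). See Letac (1981) for the spherical analogue. Kotlarski's argument solves a functional equation for a Mellin transform. Under a frailty, that equation holds only on average over an unknown mixing distribution. The classical characterizations of mixtures of exponential sequences do allow mixing, but assume $l_1$-norm symmetry of the joint laws (Diaconis and Freedman, 1987; Mai, 2020). Theorem 3 uses only the direction of three coordinates.

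Section 2 fixes the notation and gives three lemmas. Section 3 proves the identification theorems and applies them to estimation and selection. Section 4 gives examples, and Section 5 conclud with the cases that remain open.

## 2. Frailty copulas and the simplex part

### 2.1. Archimedean generators and frailties

**Definition 1.** A *generator* is a continuous non-increasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi(\infty)=0$ that is strictly decreasing where it is positive. A *score function* is any non-increasing function $q:(0,1)\to(0,\infty)$.

The inverse of a generator is a score function. The function $C_\varphi$ is a $d$-copula exactly when $\varphi$ is $d$-monotone. For smooth $\varphi$, this means that $(-1)^j\varphi^{(j)}\ge0$ for $j\le d$ (McNeil and Nešlehová, 2009). Two generators give the same copula exactly when they differ by a rescaling of the argument (Nelsen, 2006).

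**Definition 2.** Random variables are *conditionally i.i.d.* if, given some random probability measure $P$, they are independent with common law $P$. A *frailty copula* is a copula $C_\psi$ with $\psi(x)=Ee^{-xW}$, where $0<W<\infty$. The frailty $W$ is *lattice* if $\Pr(W\in\{c,2c,\dots\})=1$ for some $c>0$. It is *heavy-tailed* if $Ee^{aW}=\infty$ for all $a>0$.

A frailty copula is the law of $U_i=\psi(E_i/W)$, where the $E_i$ are i.i.d. standard exponential variables independent of $W$. In particular, it is conditionally i.i.d. For a score function $q$, put $Y_i=q(U_i)$. Then

$$G_w(y):=\Pr(Y_i>y\mid W=w)=e^{-wk(y)},\tag{1}$$

where $k(y)=\sup\{x>0:q(\psi(x))\le y\}$ and $\sup\emptyset=0$. If $q=\varphi^{-1}$, then $k=\psi^{-1}\circ\varphi$.

### 2.2. The simplex part and two transforms

**Definition 3.** The *simplex part* of $(Y_1,\dots,Y_m)$ is this vector divided by $Y_1+\cdots+Y_m$. For an exchangeable copula $C$ and $\mathbf U\sim C$, a score function $q$ is *$m$-uniform* if the simplex part of $(q(U_1),\dots,q(U_m))$ is uniformly distributed on the unit simplex.

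The score $\psi^{-1}$ is $m$-uniform for $C_\psi$ for every $m\le d$. Recall that the simplex part of $m$ i.i.d. gamma variables of shape $\alpha$ has the Dirichlet$(\alpha,\dots,\alpha)$ law, which is uniform when $\alpha=1$.

**Lemma 1.** *Let $Y_1,\dots,Y_m$, $m\ge2$, be positive and conditionally i.i.d. with law $P$, and let their simplex part be Dirichlet$(\alpha,\dots,\alpha)$. For real $t$, put*

$$M(t)=\int y^{it}P(dy),\qquad N(t)=\frac{\Gamma(\alpha)}{\Gamma(\alpha+it)}M(t).$$

*Then $E[N(t_1)\cdots N(t_m)]=1$ whenever $t_1+\cdots+t_m=0$. In particular, $E|N(t)|^2=1$.*

**Proof.** When the $t_j$ sum to zero, $\prod_jY_j^{it_j}$ is a function of the simplex part. Its expectation $E\prod_jM(t_j)$ is therefore the same as for i.i.d. gamma variables, namely $\prod_j\{\Gamma(\alpha+it_j)/\Gamma(\alpha)\}$. Finally, $N(0)=1$ and $N(-t)=\overline{N(t)}$. □

The next lemma is classical.

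**Lemma 2.** *Let $c>0$ and $\int_0^\infty e^{-r}|h(r)|dr<\infty$. If $\int_0^\infty e^{-yr}h(r)dr=O(e^{-cy})$ as $y\to+\infty$, then $h=0$ almost everywhere on $(0,c)$.*

**Proof.** The entire function $F(y)=\int_0^ce^{(c-r)y}h(r)dr$ has exponential type. It is bounded on $\operatorname{Re}y\le0$ and, by hypothesis, on the positive axis. The Phragmén–Lindelöf theorem in the two remaining quadrants shows that it is bounded, hence constant. It tends to zero as $y\to-\infty$, so it vanishes. Uniqueness of Laplace transforms finishes the proof. □

For a finite signed measure $\nu$ on $(0,\infty)$, write $L\nu(y)=\int e^{-vy}\nu(dv)$. Let $Q(\nu)$ be the image of $\nu\otimes\nu$ under $(v,v')\mapsto v/v'$, and let $Q_+(\nu)$ be its restriction to $(1,\infty)$.

**Lemma 3.** *Let $W$ be a discrete frailty with probabilities $p_w$ and Laplace transform $\psi$. Let $z$ be a positive generator, and put $\varphi=\sum_wp_wz^w$. Suppose that $z^w=L\nu_w$ for signed measures with $\sum_wp_w\|\nu_w\|_{\rm TV}^2<\infty$, and that*

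$$\sum_wp_wQ_+(\nu_w)=0.\tag{2}$$

*Then $\varphi^{-1}$ is $2$-uniform for $C_\psi$. Moreover, $\varphi$ is a rescaling of $\psi$ only if $z(y)=e^{-cy}$ for some $c>0$.*

**Proof.** We have $\varphi=\psi(-\log z)$. This gives the last assertion, and shows that $G_w=z^w$ in (1). The measure $Q=\sum_wp_wQ(\nu_w)$ has total mass one and is invariant under $r\mapsto1/r$. Thus (2) gives $Q=\delta_1$. For $\lambda>0$,

$$\Pr(Y_1>\lambda Y_2)=-\sum_wp_w\int_0^\infty G_w(\lambda y)G_w'(y)dy=\int\frac{Q(dr)}{1+\lambda r}=\frac1{1+\lambda}.$$

This is equivalent to uniformity of $Y_1/(Y_1+Y_2)$. □

## 3. Identification, estimation and selection in terms of the simplex part

### 3.1. Bivariate identification

**Theorem 1.** *Let $C_\psi$ have a non-lattice, heavy-tailed frailty. A score function $q$ is $2$-uniform for $C_\psi$ if and only if $q=c\psi^{-1}$ for some $c>0$.*

**Proof.** Only necessity needs proof. We show that the function $k$ in (1), which is initially just monotone, extends to a holomorphic self-map of $\mathbb H=\{\operatorname{Re}y>0\}$.

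(1) *Analytic continuation.* Put $M_w(t)=E(Y_1^{it}\mid W=w)$. Lemma 1 gives

$$E|M_W(t)|\le|\Gamma(1+it)|=\left(\frac{\pi t}{\sinh\pi t}\right)^{1/2}.$$

Hence $B_\vartheta(w)=\int e^{\vartheta|t|}|M_w(t)|dt$ satisfies $EB_\vartheta(W)<\infty$ for every $\vartheta<\pi/2$. Let $\Omega$ be the set of $w$ for which all these integrals are finite. Then $\Pr(W\in\Omega)=1$.

For $w\in\Omega$, the conditional density of $\log Y_1$ is

$$g_w(\zeta)=\frac1{2\pi}\int e^{-it\zeta}M_w(t)dt,$$

and this function is holomorphic on $|\operatorname{Im}\zeta|<\pi/2$. The formula $G_w(y)=G_w(1)-\int_0^{\log y}g_w(\zeta)d\zeta$ extends $G_w$ to $\mathbb H$. Moreover,

$$E|G_W(y)|\le1+\frac{|\log y|}{2\pi}EB_{|\arg y|}(W)<\infty,\qquad y\in\mathbb H.\tag{3}$$

On the positive axis, $G_w$ is analytic and decreases from one to zero, so it is strictly decreasing. Thus $k$ is finite, positive and analytic there, and $Y_1$ has full support in $(0,\infty)$.

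(2) *Absence of zeros.* The meromorphic function $G_w'/(wG_w)$ equals $-k'$ on the positive axis. It is therefore the same function for all $w\in\Omega$. If one $G_w$ vanished at $y_0\in\mathbb H$, this function would have a pole there with residue $r>0$. Every $G_w$ would then have a zero of order $wr$ at $y_0$. Hence $Wr$ would be a positive integer almost surely, contrary to the non-lattice assumption.

It follows that $k'$, and hence $k$, extends holomorphically to $\mathbb H$. The identity $G_w=e^{-wk}$ persists there.

(3) *The Schwarz–Pick inequality.* By (3), $Ee^{-W\operatorname{Re}k(y)}<\infty$. Since $W$ is heavy-tailed, $\operatorname{Re}k(y)\ge0$. As $k$ is not constant, it maps $\mathbb H$ into $\mathbb H$. The Schwarz–Pick lemma gives $|k'(y)|\operatorname{Re}y\le\operatorname{Re}k(y)$. On the positive axis, this says that $k(y)/y$ is non-increasing.

(4) *Equality.* For $\lambda>1$ we now have $k(\lambda y)\le\lambda k(y)$. Since $Wk(Y_2)$ is standard exponential,

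$$\frac1{1+\lambda}=\Pr(Y_1>\lambda Y_2)=Ee^{-Wk(\lambda Y_2)}\ge Ee^{-\lambda Wk(Y_2)}=\frac1{1+\lambda}.$$

Full support and continuity give $k(\lambda y)=\lambda k(y)$ for all $y>0$ and $\lambda>1$. Thus $k$ is a multiple of the identity, and so is $q\circ\psi$. □

The heavy-tail assumption cannot be removed, even for non-lattice frailties.

**Theorem 2.** *Fix $d\ge2$. In each of the following cases, there is a smooth, positive, $d$-monotone generator $\varphi$ such that $C_\varphi\ne C_\psi$ and $\varphi^{-1}$ is $2$-uniform for $C_\psi$.*

(a) *The frailty takes values in $\{1,2,\dots\}$, has a finite exponential moment, and satisfies $EW<2\Pr(W=1)$. In this case there is a continuum of such copulas $C_\varphi$.*

(b) *The frailty equals $1$ with probability $1-p$ and $w$ with probability $p$. Here $w>1$ is any real number, and $p>0$ is sufficiently small in terms of $w$ and $d$.*

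**Proof.** For signed measures, use the norm $\|\nu\|=\int\max(1,v)^d|\nu|(dv)$. Let $\mathcal B$ be the Banach space of real measures on $(1,\infty)$ with finite norm. For $\sigma\in\mathcal B$, put

$$\tilde\sigma=\sigma+\big(1-\sigma((1,\infty))\big)\delta_1.$$

We solve (2) by the implicit function theorem.

(a) Put $\nu=\tilde\sigma+\varepsilon(\delta_{1/2}-\delta_1)$, and define

$$F(\varepsilon,\sigma)=\sum_{w\ge1}p_wQ_+(\nu^{*w}),$$

where $*$ denotes additive convolution. If all $v_i\ge1/2$, then

$$\frac{v_1+\cdots+v_w}{v_{w+1}+\cdots+v_{2w}}\le2\prod_{i=1}^{2w}\max(1,v_i).$$

So $Q_+(\nu^{*w})$ is the diagonal of a $2w$-linear map into $\mathcal B$ of norm at most $2^d$. Since $\|\delta_1\|=1$, the exponential moment makes $F$ continuously differentiable near $(0,0)$. Also $F(0,0)=0$.

Let $T_w\sigma$ be the image of $\sigma$ under $v\mapsto1+(v-1)/w$. When we differentiate in $\sigma$ at $(0,0)$, only the $w$ variables in the numerator contribute on $(1,\infty)$. Therefore

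$$D_\sigma F(0,0)=\sum_{w\ge1}wp_wT_w.$$

Here $T_1$ is the identity, $\|T_w\|\le1$, and $\sum_{w\ge2}wp_w<p_1$. The derivative is thus invertible, and $F(\varepsilon,\sigma)=0$ has a solution with $\|\sigma\|=O(|\varepsilon|)$.

Take $\varepsilon>0$ small and put $z=L\nu$. Then $z(0)=1$, $z(\infty)=0$, and

$$(-1)^jz^{(j)}(y)\ge(1-\varepsilon-2\|\sigma\|)e^{-y}>0,\qquad0\le j\le d.$$

By Leibniz's rule, $\varphi=\sum_wp_wz^w$ is $d$-monotone. Lemma 3 applies, and $z$ is not an exponential function because $\nu$ has at least two atoms. The support of $\nu$ starts with an atom of mass $\varepsilon$, a property unchanged by rescaling. Different values of $\varepsilon$ therefore give different copulas.

(b) We first construct a solution for $p=0$ whose Laplace transform has no zeros. Put $\beta=d+1$, $s_0=\beta+iT$ and $c=2i\beta s_0/T$, where $T\ge\beta$. Define

$$\rho(dv)=\delta_1(dv)+h(v)dv,\qquad h(v)=2\operatorname{Re}(cv^{-s_0-1})\mathbf 1_{\{v>1\}}.$$

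Then $\|\rho\|<\infty$, and partial fractions give

$$\int v^{-s}\rho(dv)=\frac{(s-s_0)(s-\bar s_0)}{(s+s_0)(s+\bar s_0)}.$$

This equals one at $s=0$ and has modulus one on the imaginary axis. Hence $\rho$ has total mass one and $Q(\rho)=\delta_1$.

For sufficiently large $T$,

$$\left|\int_1^\infty v^je^{-(v-1)y}h(v)dv\right|\le\frac14,\qquad\operatorname{Re}y\ge0,\quad0\le j\le d.\tag{4}$$

Indeed, the integral is bounded and holomorphic in the half-plane, so it suffices to take $y=i\omega$. Since $|c|\le4\beta$, the part over $(A,\infty)$ is at most $8\beta/A$. On $[1,A]$, the phases $\omega v\pm T\log v$ have second derivative at least $T/A^2$ in modulus. Van der Corput's lemma (Stein, 1993, Chapter VIII) bounds this part by a constant depending on $A$ and $d$ times $T^{-1/2}$, uniformly in $\omega$. Choose $A$ and then $T$.

Now let $\nu$ be the multiplicative convolution of $\rho$ and $\tilde\sigma$, and put $z=L\nu$. Then $Q(\nu)=Q(\tilde\sigma)$. We next construct $\nu_w$.

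The measures of finite norm on $[1,\infty)$ form a Banach algebra under convolution for the operation $(v,v')\mapsto v+v'-1$. Its unit is $\delta_1$, and $\nu\mapsto e^yL\nu(y)$ is multiplicative for $\operatorname{Re}y\ge0$. The spectral radius of an absolutely continuous element is the supremum of the moduli of these functionals (Dales, 2000, Section 4.7). By (4), $\rho-\delta_1$ has spectral radius at most $1/4$.

The binomial series therefore defines the $w$th power of $\nu$ in this algebra, analytically in $\sigma$ near zero. Let $\nu_w$ be its translate by $w-1$. Then $L\nu_w=z^w$, and the map

$$F(p,\sigma)=(1-p)Q_+(\tilde\sigma)+pQ_+(\nu_w)$$

is continuously differentiable near $(0,0)$. It vanishes there, and $D_\sigma F(0,0)$ is the identity. We obtain a solution of (2) with $\|\sigma\|=O(p)$.

For small $p>0$, (4) gives $(-1)^jz^{(j)}(y)\ge e^{-y}/2$ for $0\le j\le d$. Hence $\varphi=(1-p)z+pz^w$ satisfies

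$$(-1)^j\varphi^{(j)}(y)\ge\big((1-p)/2-p\|\nu_w\|\big)e^{-y}>0.$$

Finally, $\nu$ is close to $\rho$ in norm, so it is not a point mass. Lemma 3 completes the proof. □

### 3.2. Multivariate identification

With a third coordinate, no condition on the frailty is needed. We do not even need the frailty structure (1).

**Theorem 3.** *Let $Y_1,Y_2,Y_3$ be positive and conditionally i.i.d. with law $P$, and let $\alpha>0$. Their simplex part is Dirichlet$(\alpha,\alpha,\alpha)$ if and only if $P$ is almost surely a gamma distribution of shape $\alpha$, with a possibly random rate.*

The idea is to write $P$ formally as a signed mixture of gamma laws. Squaring a smoothed version of the mixing weights uses two coordinates and restores positivity. The third coordinate then shows that no rate in the mixture can exceed the decay rate of $P$. Lemma 2 shows that no rate can be smaller.

**Proof.** Sufficiency is immediate. For necessity, use $M$ and $N$ from Lemma 1, and write $\hat f(t)=\int e^{itx}f(x)dx$. Let

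$$g(x)=\exp(\alpha x-e^x)/\Gamma(\alpha)$$

be the density of the logarithm of a standard gamma variable, so that $M=\hat gN$. Define the random decay rate

$$v=\sup\left\{b\ge0:\int e^{by}P(dy)<\infty\right\}\in[0,\infty].$$

Fix $\varepsilon>0$ and a smooth probability density $\eta$ supported in $[-\varepsilon,\varepsilon]$. Since $E|N(t)|^2=1$, the function $N\hat\eta$ belongs almost surely to $L^1\cap L^2$. Its inverse Fourier transform

$$f(x)=\frac1{2\pi}\int e^{-itx}N(t)\hat\eta(t)dt$$

is then real, bounded, continuous and square integrable. It is not identically zero, because $N\hat\eta$ is continuous and equals one at zero. Plancherel's theorem gives $E\int f^2=\int\eta^2$.

(1) *Rates above $v$.* Define a finite positive measure on $\mathbb R$ by

$$\Lambda(A)=E\iint\mathbf 1_A(\log y-x)\,P(dy)\,f(x)^2dx.$$

By Lemma 1 with $m=3$,

$$\begin{aligned}
\hat\Lambda(t)&=E\big[M(t)\,\widehat{f^2}(-t)\big]\\
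&=\frac{\hat g(t)}{2\pi}\int E\big[N(t)N(r)N(-t-r)\big]\,\hat\eta(r)\hat\eta(-t-r)\,dr\\
&=\hat g(t)\,\widehat{\eta^2}(-t).
\end{aligned}$$

Fubini's theorem applies because $|M(t)|\le1$ and $E|N(r)N(-t-r)|\le1$.

Thus $\Lambda$ is unchanged if $P$ is replaced by the standard gamma law and $f$ by $\eta$. Integrating $\xi\mapsto\exp(e^{\xi-2\varepsilon})$ against $\Lambda$ gives

$$E\iint\exp\big(ye^{-x-2\varepsilon}\big)P(dy)f(x)^2dx=\int\frac{\eta(x)^2}{(1-e^{-x-2\varepsilon})^\alpha}dx<\infty.$$

The inner integral on the left is infinite when $e^{-x-2\varepsilon}>v$. Since $f$ is continuous, almost surely

$$f(x)=0\quad\text{whenever }e^{-x}>ve^{2\varepsilon}.\tag{5}$$

(2) *Rates below $v$.* The continuous functions $g*f$ and $x\mapsto\int\eta(x-\log y')P(dy')$ have the same Fourier transform $M\hat\eta$, so they coincide. Evaluating them at $\log y$ gives

$$\frac{y^\alpha}{\Gamma(\alpha)}\int_0^\infty e^{-yr}r^{\alpha-1}f(-\log r)dr=\int\eta\big(\log(y/y')\big)P(dy').$$

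The right side lies between zero and $\|\eta\|_\infty P([ye^{-\varepsilon},\infty))$. For each $0<b<v$, it is therefore $O(\exp(-be^{-\varepsilon}y))$. Lemma 2 yields

$$f(x)=0\quad\text{whenever }e^{-x}<ve^{-\varepsilon}.\tag{6}$$

(3) *A single rate.* Since $f\not\equiv0$, (5) excludes $v=0$ and (6) excludes $v=\infty$. They also show that $f$ is supported within $2\varepsilon$ of $-\log v$.

Lemma 1 implies that, almost surely,

$$\int\frac{|N(t)|^2}{1+t^2}dt<\infty.\tag{7}$$

Hence $N$ is the Fourier transform of a tempered distribution $S$, and $f=S*\eta$. Letting $\varepsilon$ tend to zero along a sequence shows that $S$ is supported at $-\log v$. Therefore $N(t)$ is $v^{-it}$ times a polynomial. By (7) the polynomial is constant, and the constant is $N(0)=1$. We conclude that

$$M(t)=v^{-it}\,\Gamma(\alpha+it)/\Gamma(\alpha),$$

so $P$ is the gamma law of shape $\alpha$ and rate $v$. □

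**Corollary 1.** *Let $C$ be a conditionally i.i.d. copula of dimension $d\ge3$. A score function $q$ is $3$-uniform for $C$ if and only if $q=\varphi^{-1}$ and $C=C_\varphi$ for the Laplace transform $\varphi$ of a frailty. In particular, the only $3$-uniform scores for a frailty copula $C_\psi$ are the positive multiples of $\psi^{-1}$.*

**Proof.** Suppose that $q$ is $3$-uniform. By Theorem 3 with $\alpha=1$, all $d$ variables $Y_i=q(U_i)$ are conditionally i.i.d. exponential with a random rate $v$. Their common survival function is $\varphi(y)=Ee^{-vy}$. Monotonicity of $q$ gives

$$\Pr(Y_i>q(u))\le u\le\Pr(Y_i\ge q(u)),$$

so $\varphi(q(u))=u$. Thus $U_i=\varphi(Y_i)$ and $C=C_\varphi$. The converse follows from the frailty representation. □

### 3.3. Estimation and selection

Consider an i.i.d. sample of size $n$ with continuous margins and $d$-dimensional copula $C$. Let $\hat U_{it}$ be the rank of observation $t$ in coordinate $i$, divided by $n+1$. Fix $m\in\{2,3\}$ with $m\le d$.

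For each $m$-element set $I$ of coordinates, form the simplex parts of $(\varphi^{-1}(\hat U_{it}))_{i\in I}$, $t=1,\dots,n$. Let $H_{n,I}^\varphi$ be the empirical distribution function of their first $m-1$ components, and let $H$ be its counterpart under the uniform law. Define

$$D_n(\varphi)=\sum_{|I|=m}\int_{[0,1]^{m-1}}\big(H_{n,I}^\varphi(s)-H(s)\big)^2ds.$$

For $m=2$, $nD_n$ is criterion (8) of Qu et al. (2010). All generators in this subsection are $d$-monotone.

**Theorem 4.** *Assume one of the following:*

(i) *$m=3$, and $C$ is conditionally i.i.d. with $C(u,u,1,\dots,1)<u$ for $0<u<1$, as is every frailty copula;*

(ii) *$m=2$, and $C$ has a non-lattice, heavy-tailed frailty.*

*Then the following statements hold almost surely.*

(a) *Let $C=C_\psi$ be a frailty copula, and let $\mathcal M$ be any class of generators containing $\psi$. If $D_n(\hat\varphi_n)\le\inf_{\mathcal M}D_n+o(1)$, then $C_{\hat\varphi_n}\to C$ uniformly.*

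(b) *Let $C=C_\psi$ be a frailty copula with $\psi\in\mathcal M_1$. Suppose that $C$ is not a uniform limit of copulas from the classes $\mathcal M_2,\dots,\mathcal M_K$. Then $\inf_{\mathcal M_j}D_n$ is eventually minimized only at $j=1$.*

(c) *If $C$ is not a frailty copula, then $\liminf_n\inf_\varphi D_n(\varphi)>0$, where the infimum is over all generators.*

**Proof.** The empirical law of the vectors $(\hat U_{it})_{i\le d}$ converges weakly to $C$ almost surely. Fix a sample path on which it does. By Skorokhod's representation, there are vectors $\mathbf U^n$ with these empirical laws such that $\mathbf U^n\to\mathbf U\sim C$ almost surely on an auxiliary space. If $C=C_\psi$, continuity of $\psi^{-1}$ gives $D_n(\psi)\to0$.

All three statements now follow from one claim: if $D_n(\varphi_n)\to0$ along a subsequence, then $C$ is a frailty copula and $C_{\varphi_n}\to C$ uniformly along a further subsequence.

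To prove it, put $q_n=\varphi_n^{-1}/\varphi_n^{-1}(1/2)$. The simplex is compact, and $D_n(\varphi_n)\to0$ identifies every weak limit. Hence the simplex part of $(q_n(U_i^n))_{i\le m}$ converges in law to the uniform distribution. In particular, the ratios $q_n(U_1^n)/q_n(U_2^n)$ are tight.

By Helly's theorem, we may assume that $q_n$ converges pointwise to a non-increasing function $q:(0,1)\to[0,\infty]$ with $q(1/2)=1$. Each $U_i$ is almost surely a continuity point of $q$, so $q_n(U_i^n)\to q(U_i)$.

Suppose that $q$ takes the value $\infty$ or $0$ on an interval, and let $u\in(0,1)$ be the inner endpoint of the maximal such interval. The ratios then tend to infinity on $\{U_1<u<U_2\}$. This event has probability $u-C(u,u,1,\dots,1)>0$, contradicting tightness.

Therefore $q$ is an $m$-uniform score function. By Corollary 1 or Theorem 1, it is the inverse of a Laplace transform that generates $C$. The rescaled generators $q_n^{-1}$ converge pointwise to this continuous generator, and hence uniformly by monotonicity. So $C_{\varphi_n}\to C$ on $(0,1)^d$. The convergence is uniform because copulas are uniformly Lipschitz. □

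**Remark 1.** In the cases of Theorem 2, the pairwise criterion also tends to zero at the wrong generator $\varphi$. Statement (a) then fails with $m=2$ for the class $\{\psi,\varphi\}$.

## 4. Examples

### 4.1. Two-dimensional examples

The Gumbel frailty is positive stable, so Theorem 1 applies for every $\theta>1$. More generally, if $\psi$ has frailty $W$ and $\delta>1$, then $\psi(x^{1/\delta})$ has frailty $W^\delta S$, with $S$ an independent positive stable variable. This frailty has a continuous law and infinite mean. Thus every proper outer power of a frailty generator is identified by pairs. So is the lognormal frailty model, although all its moments are finite.

The AMH frailty has $p_w=(1-\theta)\theta^{w-1}$, so $EW/p_1=(1-\theta)^{-2}$. The Frank frailty has $p_w=(1-e^{-\theta})^w/(w\theta)$, so $EW/p_1=e^\theta$. Theorem 2(a) gives the ranges in Table 1.

**Table 1.** Identification among all generators for the five families of Qu et al. (2010), in their frailty ranges.

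| Family | Two coordinates | Three coordinates |
|---|---|---|
| Gumbel, $\theta>1$ | Yes | Yes |
| Frank, $\theta>0$ | No if $\theta<\log2$; otherwise not settled | Yes |
| AMH, $0\le\theta<1$ | No if $\theta<1-2^{-1/2}$; otherwise not settled | Yes |
| Clayton, $\theta>0$ | Not settled | Yes |
| Joe, $\theta>1$ | Not settled | Yes |

At independence, a wrong generator can be written explicitly, in the spirit of Mauldon (1956). Let $R$ be the product of a standard gamma variable of shape $d+1$ and an independent Pareto variable with survival function $r^{-d}$, $r\ge1$. Then $\varphi(y)=E(1-y/R)_+^{d-1}$ is $d$-monotone. A variable $Y$ with this survival function satisfies

$$EY^{it}=\Gamma(1+it)\,\frac{d+it}{d-it}.$$

The last factor has modulus one. The ratio of two independent copies of $Y$ therefore has the same law as a ratio of exponentials.

### 4.2. Three-dimensional examples

Corollary 1 gives the last column of Table 1. It also covers every one-factor model with identical conditional laws, including equicorrelated Gaussian copulas with positive correlation. Unless such a model is itself a frailty copula, no generator can make its trivariate simplex part uniform.

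The case $\alpha=1/2$ of Theorem 3 gives a spherical counterpart. Kingman (1972) showed that an infinite sequence with spherically symmetric finite-dimensional laws is a normal scale mixture. For exchangeable sequences, the direction of three coordinates is enough.

**Corollary 2.** *Let $X_1,X_2,\dots$ be an infinite exchangeable sequence of nonzero real variables. If the direction of $(X_1,X_2,X_3)$ is uniform on the unit sphere, then the sequence is a scale mixture of i.i.d. centred normal sequences.*

**Proof.** By de Finetti's theorem, the sequence is conditionally i.i.d. with some law $P$. The simplex part of $(X_1^2,X_2^2,X_3^2)$ is Dirichlet$(\frac12,\frac12,\frac12)$. By Theorem 3, $X_1^2$ is conditionally gamma of shape $1/2$. Moreover,

$$E\left|\int\operatorname{sgn}(x)|x|^{it}P(dx)\right|^2=E\big[\operatorname{sgn}(X_1X_2)|X_1/X_2|^{it}\big]=0.$$

Almost surely, the inner integral vanishes for all rational $t$, and hence for all $t$. Thus $P$ is symmetric, and so it is centred normal. □

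## 5. Conclusion

For frailty copulas, three is the smallest number of coordinates whose simplex part always identifies the generator. With triples, one criterion estimates the generator and selects among separated families, without the radial distribution or any ordering of the candidates. With pairs, the same holds for non-lattice, heavy-tailed frailties, while identification can fail for standard light-tailed models.

The bivariate classification is incomplete, as Table 1 shows. In particular, we do not know whether the non-lattice assumption in Theorem 1 is necessary. We have not treated true copulas outside the conditionally i.i.d. class, and Theorem 4 gives no rate of convergence.
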